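# From Black-Box Theories to Continuous Allowable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a theory, known only through its verdicts on finite datasets, can be replaced by a class of functions. Mullainathan and Rambachan base their procedures for generating anomalies on the claim that four axioms suffice. We show that they do not, and we prove a representation theorem with a stronger conclusion. Consider a theory of a scalar outcome on a locally compact feature space that is closed under mixtures and has no anomaly with more than $k$ observations. We give conditions on finite datasets that are necessary and sufficient for it to be represented by *continuous* functions. We also show that $k$ observations then reveal the entire uniform distance between the theory and nature, even when the function class is infinite-dimensional. If any one hypothesis is dropped, the theory may have no representation at all. Finally, we determine exactly on which domains a minimally repaired version of the original claim holds.

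## 1 Introduction

An algorithm that searches for anomalies needs a theory it can fit. Mullainathan and Rambachan (2023), henceforth MR, describe a theory by what it infers from each finite dataset, and call a minimal dataset that it cannot accommodate an anomaly. Their main result is their Proposition 2.1, retained in Mullainathan and Rambachan (2024). It asserts that under four axioms anomalies exist and the theory acts like a class of "allowable" functions. We ask when this is true, how regular the functions can be, and how much a small anomaly can reveal.

A familiar example shows the difficulty. Options have two attributes in $[0,1]$, and the theory says that an individual's valuation increases strictly in their lexicographic order. Any finite dataset that respects this order can be extended to any further option, and the theory satisfies all four axioms. Yet no real-valued function represents the lexicographic order (Debreu, 1954). The theory has no allowable function, so MR's representation result is false as stated.

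Debreu's remedy for preferences was a continuity axiom. Our main contribution is a remedy of the same kind for black-box theories. For scalar theories that are closed under mixtures and have anomalies of size at most $k$, we characterize representability by continuous functions. Continuity matters in practice, since MR's procedures follow gradients and approximate allowable functions by sieves, while their representation result promises no regularity.

We also strengthen the existence of anomalies. MR show that some *hypothetical* dataset is an anomaly. We show that if nature lies at uniform distance $\Delta>0$ from the theory, then some $k$ observations *from nature* already lie at distance $\Delta$ from everything the theory permits. No constant is lost, and the dimension of the function class plays no role.

We then map the limits of representation. Five counterexamples show that each hypothesis is needed. We also give an exact criterion, in terms of the sets that a theory may return, for representation by arbitrary functions, and a sufficient condition for representation by Borel functions.

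Several classical results cover particular kinds of constraints. Debreu (1954), Nachbin (1965) and Levin (1983) construct continuous functions under order constraints, and Matoušková (2000) under Lipschitz constraints. Both kinds involve pairs of points. Michael (1956) allows arbitrary convex constraints, imposed at one point at a time. We allow arbitrary convex constraints that link $k$ different points. We borrow from Michael the use of partitions of unity in successive approximation, and the device of averaging a dense sequence of solutions to reach relative interiors. Reducing a uniform approximation problem to finitely many points is classical for finite-dimensional classes (see Rivlin and Shapiro, 1961) and for special classes such as monotone functions (Ubhaya, 1974). To our knowledge, the general theorem and the Helly-type lemma behind it are new.

Other work studies the passage from finite to infinite objects. Chambers, Echenique and Shmaya (2014) and Gonczarowski, Kominers and Shorrer (2020) apply logical compactness to economic theories. Henkin (1950) and Waterhouse (1972) show that consistent finite solutions need not combine into a global one. Closest in formulation, Abbadini and Přenosil (2025) study spaces with $k$-ary constraints and discrete values, and derive global extension from local conditions when the constraints are unary or the space is finite. For binary outcomes, the largest anomaly size is essentially the hollow star number of Bousquet et al. (2020).

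## 2 A Model of Continuous Theories

In this section, we recall MR's model, introduce our axioms, and state the main result.

### 2.1 Theories, anomalies and allowable functions

Let $\mathcal X$ be a nonempty set of features and $\mathcal Y$ a nonempty set of outcomes. A *dataset* is a finite subset of $\mathcal X\times\mathcal Y$. A *theory* $T$ assigns to each dataset $D$ and feature $x$ the set $T(x;D)\subseteq\mathcal Y$ of outcomes that it still regards as possible.

**Definition 2.1.** A dataset $D$ is *compatible* if $T(x;D)$ is nonempty at every $x$, and *incompatible* if it is empty at every $x$. An *anomaly* is an incompatible dataset that becomes compatible when any one observation is deleted.

**Definition 2.2.** A function $f:\mathcal X\to\mathcal Y$ is *allowable* if every finite subset of its graph is compatible. A class $\mathcal F$ of functions *represents* $T$ if, for all $x$ and $D$,
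$$T(x;D)=\{f(x): f\in\mathcal F,\ D\subseteq\operatorname{graph}f\}.\tag{1}$$

### 2.2 Axiomatization

The first four axioms are MR's.

**Axiom 1** (Compatibility). Every dataset is compatible or incompatible.

**Axiom 2** (Consistency). $T(x;D)=\{y\}$ whenever $D$ is compatible and contains $(x,y)$.

**Axiom 3** (Refinement). Enlarging $D$ can only shrink each set $T(x;D)$.

**Axiom 4** (Non-trivial implications). $T(x;D)\neq\mathcal Y$ for some $D$ and some $x$ not occurring in $D$.

These do not imply (1) even on finite domains. Take $\mathcal X=\mathcal Y=\{0,1\}$, let $T(x;\varnothing)=\{0\}$, and declare every nonempty dataset incompatible. This theory satisfies all four axioms, but rejects its own prediction once it is observed. Equation (1) rules this out, because it implies the following axiom.

**Axiom A** (Attainability). If $y\in T(x;D)$, then $D\cup\{(x,y)\}$ is compatible.

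We call a theory *coherent* if it satisfies Axioms 1–3 and A. For a coherent theory,
$$T(x;D)=\{y: D\cup\{(x,y)\}\text{ is compatible}\}.\tag{2}$$
Its compatible datasets assign at most one outcome to each feature, are closed under taking subsets, and can each be extended to any further feature. Conversely, any family of datasets with these three properties defines a coherent theory through (2).

By (2), a class represents a coherent theory exactly when its members are allowable and every compatible dataset lies in the graph of some member. MR's proof takes the second requirement for granted. The lexicographic theory is coherent and violates it.

To state our remaining axioms, let $\mathcal X$ be a metric space and let $\mathcal Y$ be a subset of a Euclidean space. For a list $\mathbf x=(x_1,\dots,x_n)$, with repetitions allowed, the theory's joint implications are
$$K_D(\mathbf x)=\big\{\mathbf y\in\mathcal Y^n: D\cup\{(x_1,y_1),\dots,(x_n,y_n)\}\text{ is compatible}\big\}.$$

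**Axiom B** (Bounded anomalies). For some integer $k\ge2$, every anomaly has at most $k$ observations.

**Axiom C** (Continuity). For every compatible $D$ and every $n$, the correspondence $K_D$ is lower hemicontinuous on $\mathcal X^n$. That is, $\{\mathbf x:K_D(\mathbf x)\cap V\ne\varnothing\}$ is open whenever $V$ is open.

**Axiom M** (Mixtures). Every set $K_\varnothing(\mathbf x)$ is convex.

Axiom B says that any refutation of the theory contains a short one. Axiom C says that slightly moving the features of some observations can be offset by slightly moving their outcomes. Axiom M says that the average behavior of two individuals who obey the theory also obeys it. All three concern finite datasets only. None requires the implications to be closed or bounded.

### 2.3 Representation result and existence of empirical anomalies

Let $\mathcal F^T_c$ denote the class of continuous allowable functions.

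**Proposition 2.1.** *Let $\mathcal X$ be a locally compact separable metric space, let $\mathcal Y\subseteq\mathbb R$, and let $T$ satisfy Axioms B and M.*

*i. $T$ is represented by a class of continuous functions if and only if it is coherent and satisfies Axiom C. In that case $\mathcal F^T_c$ represents it.*

*ii. Suppose these conditions hold and some dataset is compatible. Then, for every nonempty compact $Z\subseteq\mathcal X$ and every continuous $f^*:Z\to\mathbb R$,*
$$\max_{\mathbf x\in Z^k}\ \inf_{f\in\mathcal F^T_c}\ \max_{i\le k}|f(x_i)-f^*(x_i)|\;=\;\inf_{f\in\mathcal F^T_c}\ \max_{x\in Z}|f(x)-f^*(x)|.\tag{3}$$

Every open or closed subset of a Euclidean space is an eligible feature space.

In part (ii), think of $f^*$ as nature and write $\Delta$ for the common value. On the left of (3), a falsifier commits to $k$ features before the theory chooses a function. On the right, the theory moves first. The falsifier loses nothing by committing. If $\Delta>0$, every dataset at a maximizing list whose outcomes differ from $f^*$ by less than $\Delta$ is incompatible, and so contains an anomaly.

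The number $k$ cannot be lowered in general. Polynomials of degree at most $k-2$ satisfy our axioms and interpolate any $k-1$ values of $f^*$.

Equation (3) also controls MR's adversarial program. Let $\mathcal E_n=\sup_{\mathbf x\in Z^n}\inf_{f\in\mathcal F^T_c}n^{-1}\sum_i|f(x_i)-f^*(x_i)|^p$, where $p>0$. Then $\mathcal E_n\le\Delta^p\le k\,\mathcal E_k$ for every $n$.

The proof is in Appendix A and has three steps. First, we show that Axioms B and M extend from exact observations to interval observations: if any $k$ of them can be met, then all can. Second, given a tube around a continuous function that the theory can meet at any $k$ features, we construct another such tube that is narrower by a factor close to $1-1/k$. Repeating this gives a continuous function that satisfies the closures of all the constraints. Third, we average such functions to satisfy the constraints themselves.

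Two classical theorems are special cases on our feature spaces. Appendix B verifies the axioms.

**Example: valuations of lotteries** Let $\succsim$ be a reflexive, transitive and possibly incomplete ranking with closed graph in $\mathcal X\times\mathcal X$. A dataset of real valuations is compatible if $x\succsim x'$ implies $y\ge y'$ and $x\succ x'$ implies $y>y'$. Here $k=2$. Part (i) gives a continuous utility function through any compatible dataset, and so recovers the theorems of Debreu (1954) and Levin (1983). ▲

**Example: play in normal-form games** Let $\Phi(\omega)\subseteq\mathbb R^d$ be the set of mixed strategies that a theory permits in game $\omega$. Suppose $\Phi$ is lower hemicontinuous with nonempty convex values, not necessarily closed. Take the features to be pairs $(\omega,j)$ and the outcome to be the $j$th coordinate of the strategy. A dataset is compatible if the coordinates observed in each game can be completed to a point of $\Phi(\omega)$. Here $k=\max\{d,2\}$. Part (i) gives a continuous selection of $\Phi$. The argument applies to any such correspondence into $\mathbb R^d$, and so recovers the finite-dimensional selection theorem of Michael (1956). ▲

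## 3 The Limits of Representation

We now show that the hypotheses of Proposition 2.1 are needed, and ask what remains true without them.

### 3.1 No hypothesis can be dropped

**Proposition 3.1.** *Consider five hypotheses: Axioms B, C and M, local compactness of $\mathcal X$, and scalar outcomes. For each of them, there is a coherent theory on a complete separable metric space that satisfies Axiom 4 and the other four hypotheses, is compatible with the empty dataset, and has no allowable function, continuous or otherwise.*

Table 1 lists the theories.

| | Dropped | Features | Outcomes | Restriction |
|---|---|---|---|---|
| (a) | Axiom C | $[0,1]^2$ | $\mathbb R$ | Outcomes increase strictly in lexicographic order |
| (b) | Axiom M | $[0,1]$ | $\mathbb R$ | Outcomes are distinct rationals |
| (c) | Local compactness | $\mathbb N^{\mathbb N}\sqcup\mathbb N$ | $\mathbb R$ | $y+y'\ge\sigma(j)$ for observations $(\sigma,y)$, $(j,y')$ with $\sigma\in\mathbb N^{\mathbb N}$, $j\in\mathbb N$ |
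| (d) | Scalar outcomes | $[0,1]$ | $\{(s,w):s,w>0,\ s+w<1\}$ | $s'-s>w\sqrt{x'-x}$ whenever $x<x'$ |
| (e) | Axiom B | $[0,1]$ | $w\in(0,1)$ | Values of $s$ can be added so that (d) holds |

Table 1: Coherent theories with no allowable function.

*Notes:* A dataset is compatible if it assigns at most one outcome to each feature and meets the restriction. Example (a) is Debreu's (1954), and (b) adapts Waterhouse (1972).

### 3.2 Representation by arbitrary functions

A *vocabulary* is a family $\mathcal S$ of subsets of $\mathcal Y$ that contains $\mathcal Y$ and is closed under arbitrary intersections. Examples are the closed sets, the convex sets, and all sets. A theory is *stated in* $\mathcal S$ if $T(x;D)\in\mathcal S$ whenever $D$ is compatible and $x$ does not occur in $D$.

**Proposition 3.2.** *For any set $\mathcal X$ and any vocabulary $\mathcal S$, the following are equivalent.*

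*i. Every coherent theory on $\mathcal X$ that satisfies Axiom 4 and is stated in $\mathcal S$ has a representation.*

*ii. Every subfamily of $\mathcal S$ with the finite intersection property and cardinality less than $|\mathcal X|$ has nonempty intersection.*

The implication from (ii) to (i) does not use Axiom 4. Condition (ii) always holds for compact sets, and it holds for affine subspaces by counting dimensions. For the vocabulary of all sets, it fails exactly when $\mathcal X$ is uncountable and $\mathcal Y$ is infinite, as the tails of a sequence of distinct outcomes show. This gives the exact scope of MR's result once Axiom A is added.

**Corollary 3.1.**

*i. Axioms 1–4 and A guarantee a representation on $(\mathcal X,\mathcal Y)$ if and only if $\mathcal X$ is countable or $\mathcal Y$ is finite.*

*ii. On any $\mathcal X$, a coherent theory has a representation if its nonempty implications are all compact subsets of a Hausdorff space, or all affine subspaces of $\mathbb R^d$.*

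Part (i) covers deterministic binary choice. Part (ii) covers logit expected utility, whose implications are affine in log-odds.

For an individual theory, representability can be independent of the usual axioms of set theory. Let $\mathcal X=\mathbb R\setminus\{0\}$ and $\mathcal Y=\mathbb N$, and forbid four distinct features with $x_1+x_2=x_3+x_4$ from sharing an outcome. A theorem of Erdős says that a function obeying this rule exists if and only if the continuum hypothesis holds (see Fox, 2007). Given one such function, we can shift its values above those in any compatible $D$ and then overwrite it with $D$. This coherent theory is therefore representable if and only if the continuum hypothesis holds.

### 3.3 Representation by measurable functions

In MR's econometric model, nature is a conditional expectation and hence measurable. Our construction also yields measurable allowable functions without Axiom C.

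**Proposition 3.3.** *Let $\mathcal X$ be a standard Borel space, let $\mathcal Y$ be a compact interval, and let $T$ be coherent and satisfy Axioms B and M. Suppose that, for each $n$, the correspondence $K_\varnothing$ on $\mathcal X^n$ has closed values and a Borel graph. Then $T$ is represented by its Borel allowable functions.*

## 4 Conclusion

A theory can reason consistently about every finite dataset without corresponding to any function. We gave conditions under which it corresponds to a class of continuous functions, and under which a bounded number of observations displays its full misspecification. The bound on anomaly size is more than a convenience for search: without it, even a continuous theory that is closed under mixtures may have nothing to fit. We do not know whether Axiom M can be weakened to require only that each $T(x;D)$ be an interval when the joint implications are compact.

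## A Omitted Proofs

### Proof of Proposition 2.1

Write $g(\mathbf x)=(g(x_1),\dots,g(x_n))$. If a class $\mathcal F$ of continuous functions represents $T$, then (1) gives coherence and
$$K_D(\mathbf x)=\{f(\mathbf x):f\in\mathcal F,\ D\subseteq\operatorname{graph}f\}.$$
This correspondence is lower hemicontinuous, which proves necessity.

For sufficiency, suppose $T$ is coherent and satisfies Axioms B, C and M. Fix a compatible $D$ and write $K=K_D$. Each $K(\mathbf x)$ is nonempty by coherence. It is convex because it is a slice of a set in Axiom M. Coherence also implies that the projection of $K(\mathbf x)$ onto the coordinates of a sublist $\mathbf x'$ is exactly $K(\mathbf x')$. We use these facts throughout.

**Lemma A.1.** *Let $\mathbf x$ be a list of length $n$ and let $I_1,\dots,I_n\subseteq\mathbb R$ be intervals. If $K(\mathbf x)$ does not meet $\prod_i I_i$, then the same is true for some sublist of length at most $k$ and its corresponding intervals.*

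*Proof.* Pass to a minimal sublist with this property, and call its length $n$. We may assume $n\ge2$. By minimality and the projection property, the following holds.

$(*)$ The set $K(\mathbf x)$ misses $\prod_jI_j$, and for each $i$ there is $c^i\in K(\mathbf x)$ with $c^i_j\in I_j$ for all $j\ne i$.

We show that any one interval $I_j$ can be replaced by one of its points while preserving $(*)$. Since $c^j_j\notin I_j$, it lies above or below $I_j$. Suppose it lies above; the other case is symmetric. Put $t=\max_{i\ne j}c^i_j\in I_j$. For each $i\neq j$ we have $c^i_j\le t<c^j_j$, so the segment from $c^i$ to $c^j$ contains a point whose $j$th coordinate is $t$. Replace $c^i$ by that point. It belongs to $K(\mathbf x)$ by convexity. For $l\notin\{i,j\}$ its $l$th coordinate lies in $I_l$, because this holds at both endpoints. Hence $(*)$ holds with $\{t\}$ in place of $I_j$.

Doing this for $j=1,\dots,n$ gives $(*)$ with $I_j=\{y_j\}$ for all $j$. Each $y_j$ is a coordinate of some $c^i$ and so lies in $\mathcal Y$. The dataset $E=D\cup\{(x_j,y_j):j\le n\}$ is incompatible, while $D\cup\{(x_j,y_j):j\ne i\}$ is compatible for each $i$. Thus the $n$ observations $(x_j,y_j)$ are distinct, and every incompatible subset of $E$ contains all of them. A minimal incompatible subset of $E$ is an anomaly, so Axiom B gives $n\le k$. □

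Let $Z\subseteq\mathcal X$ be nonempty and compact. A *tube* on $Z$ is a pair $(g,r)$, where $g:Z\to\mathbb R$ is continuous and $r:Z\to(0,\infty)$ is bounded and lower semicontinuous. Define
$$K_{g,r}(\mathbf x)=\{c\in K(\mathbf x):|c_i-g(x_i)|<r(x_i)\text{ for all }i\}.$$
This set is convex. The tube is *feasible* if it is nonempty for every $\mathbf x\in Z^k$. In that case it is nonempty for lists in $Z$ of every length. For shorter lists, repeat entries, and for longer lists, apply Lemma A.1.

We use Axiom C in the following form. If $O_1,\dots,O_k$ are open in $Z\times\mathbb R$, then
$$\{\mathbf x\in Z^k:\text{some }c\in K(\mathbf x)\text{ has }(x_i,c_i)\in O_i\text{ for all }i\}\text{ is open in }Z^k.\tag{4}$$
To see this, choose open rectangles $W_i\times V_i\subseteq O_i$ around the points $(x_i,c_i)$, and apply Axiom C to $\prod_iV_i$. Note that $\{(x,y):|y-g(x)|<r(x)\}$ is open for any tube.

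**Lemma A.2.** *Let $(g,r)$ be a feasible tube on $Z$, let $\gamma\in(0,1)$, and put $\theta=1-(1-\gamma)/k$. There is a continuous $g'$ such that $(g',\theta r)$ is feasible and $|g'-g|\le(1+\gamma)r/k$.*

*Proof.* Let $\eta=\gamma\min_Zr$, which is positive by lower semicontinuity and compactness. Choose $t_1,\dots,t_L$ so that the intervals $(t_l-\eta,t_l+\eta)$ cover $[\inf g-\sup r,\ \sup g+\sup r]$. Define
$$U_l=\{x\in Z:\text{for every }\mathbf z\in Z^{k-1},\text{ some }c\in K_{g,r}(x,\mathbf z)\text{ has }|c_1-t_l|<\eta\}.$$
By (4), $Z\setminus U_l$ is the projection of a closed subset of the compact space $Z^k$. So $U_l$ is open in $Z$.

The sets $U_l$ cover $Z$. Otherwise some $x$ lies in none of them, with a witness $\mathbf z^l$ for each $l$. Choose $c\in K_{g,r}(x,\mathbf z^1,\dots,\mathbf z^L)$. Then $|c_1-t_l|<\eta$ for some $l$, and projecting $c$ onto $(x,\mathbf z^l)$ contradicts the choice of $\mathbf z^l$.

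Take a continuous partition of unity $(\phi_l)$ subordinate to $(U_l)$, and put $m=\sum_l\phi_lt_l$. Fix $\mathbf x\in Z^k$ and $i\le k$. Whenever $\phi_l(x_i)>0$, we have $x_i\in U_l$. Taking $\mathbf z$ to be the other entries of $\mathbf x$ gives $c^{i,l}\in K_{g,r}(\mathbf x)$ with $|c^{i,l}_i-t_l|<\eta$. Their average $c^i=\sum_l\phi_l(x_i)c^{i,l}$ satisfies
$$c^i\in K_{g,r}(\mathbf x),\qquad |c^i_i-m(x_i)|<\eta.$$
In particular, since $\mathbf x$ is arbitrary, $|m-g|<r+\eta\le(1+\gamma)r$ on $Z$.

Set $g'=g+(m-g)/k$, which obeys the stated bound. The point $\bar c=k^{-1}\sum_ic^i$ belongs to $K(\mathbf x)$, and for each $j$,
$$|\bar c_j-g'(x_j)|\le\frac1k|c^j_j-m(x_j)|+\frac1k\sum_{i\ne j}|c^i_j-g(x_j)|<\frac{\eta+(k-1)r(x_j)}{k}\le\theta r(x_j).$$
Hence $(g',\theta r)$ is feasible. □

Call a real function $h$ *admissible* on a subset of $\mathcal X$ if it is continuous there and $h(\mathbf x)$ lies in the closure $\overline{K(\mathbf x)}\subseteq\mathbb R^n$ for every list $\mathbf x$ from that subset.

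**Lemma A.3.** *If $(g,r)$ is a feasible tube on $Z$ and $\gamma\in(0,1)$, then some admissible $h$ on $Z$ satisfies $|h-g|\le\frac{1+\gamma}{1-\gamma}\,r$.*

*Proof.* Starting from $g_0=g$, Lemma A.2 gives feasible tubes $(g_t,\theta^tr)$ with $|g_{t+1}-g_t|\le(1+\gamma)\theta^tr/k$. The functions $g_t$ converge uniformly to a continuous $h$, and summing the geometric series gives the bound. For any list $\mathbf x$ in $Z$, the sup-norm distance from $g_t(\mathbf x)$ to $K(\mathbf x)$ is at most $\theta^t\sup r$. So $h$ is admissible. □

**Lemma A.4.** *Let $h_0$ be admissible on a nonempty compact set $Z_0$, and let $\varepsilon>0$. Some admissible $h$ on $\mathcal X$ satisfies $|h-h_0|\le\varepsilon$ on $Z_0$.*

*Proof.* Since $\mathcal X$ is locally compact and separable, there are compact sets $Z_0\subseteq Z_1\subseteq\cdots$ whose interiors cover $\mathcal X$. Put $\varepsilon_j=2^{-j-2}\varepsilon$.

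Suppose $h_j$ is admissible on $Z_j$. Extend it to a continuous $g$ on $Z_{j+1}$ by Tietze's theorem. For $M\ge\varepsilon_j$, let $r_M$ equal $\varepsilon_j$ on $Z_j$ and $M$ on $Z_{j+1}\setminus Z_j$. This function is lower semicontinuous. By (4), the sets
$$A_M=\{\mathbf x\in Z_{j+1}^k:K_{g,r_M}(\mathbf x)\ne\varnothing\}$$
are open, and they increase with $M$.

They also cover $Z_{j+1}^k$. Given $\mathbf x$, admissibility of $h_j$ supplies a point of $K$ for the sublist lying in $Z_j$ that differs from $h_j$ by less than $\varepsilon_j$ in each coordinate. Extend it to a point of $K(\mathbf x)$ and take $M$ large.

By compactness, $(g,r_M)$ is feasible for some $M$. Lemma A.3 with $\gamma=1/3$ gives an admissible $h_{j+1}$ on $Z_{j+1}$ with $|h_{j+1}-h_j|\le2\varepsilon_j$ on $Z_j$. The sequence $(h_j)$ converges uniformly on each $Z_l$. Its limit is continuous and admissible on $\mathcal X$, and lies within $\sum_j2\varepsilon_j=\varepsilon$ of $h_0$ on $Z_0$. □

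We now complete part (i), using Michael's averaging device. Let $\mathcal G$ be the set of admissible functions on $\mathcal X$. Any $c\in K(\mathbf x)$ defines an admissible function on the finite set $\{x_1,\dots,x_n\}$. By Lemma A.4, $\mathcal G$ is nonempty and $\{h(\mathbf x):h\in\mathcal G\}$ is dense in $\overline{K(\mathbf x)}$.

Fix nonempty compact sets $Z_1\subseteq Z_2\subseteq\cdots$ whose interiors cover $\mathcal X$. Under locally uniform convergence, $\mathcal G$ is a subspace of the separable metrizable space $\prod_jC(Z_j)$. It therefore has a dense sequence $g_1,g_2,\dots$. Choose positive weights $a_j$ that sum to one and are proportional to $2^{-j}/(1+\max_{Z_j}|g_j|)$. Then
$$f^\circ=\sum_ja_jg_j$$
converges locally uniformly. It belongs to $\mathcal G$, because its normalized partial sums do.

We claim that $f^\circ(\mathbf x)$ lies in the relative interior of $\overline{K(\mathbf x)}$ for every list $\mathbf x$. If not, some linear functional that is nonconstant on $\overline{K(\mathbf x)}$ attains its maximum over that set at $f^\circ(\mathbf x)$. Since all weights are positive, it attains this maximum at every $g_j(\mathbf x)$. These points are dense in $\overline{K(\mathbf x)}$, so the functional is constant there, a contradiction.

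A convex subset of $\mathbb R^n$ contains the relative interior of its closure. Moreover, a strict convex combination of a relative interior point and a point of the closure is a relative interior point (Rockafellar, 1970, Theorems 6.1 and 6.3). Consequently,
$$\big((1-t)h+tf^\circ\big)(\mathbf x)\in K(\mathbf x)\quad\text{for all }h\in\mathcal G,\ t\in(0,1]\text{ and lists }\mathbf x.\tag{5}$$
Each function in (5) is therefore $\mathcal Y$-valued and allowable, and its graph contains $D$ by Axiom 2. Since $D$ was an arbitrary compatible dataset, $\mathcal F^T_c$ represents $T$.

For part (ii), take $D=\varnothing$. The function maximized on the left of (3) is an infimum of continuous functions of $\mathbf x$. It is upper semicontinuous, so it attains a maximum $v$ on $Z^k$. Clearly $v$ is at most the right side.

For the reverse inequality, take any constant $r>v$. The tube $(f^*,r)$ is feasible on $Z$. Given $\gamma\in(0,1)$ and $\varepsilon>0$, Lemmas A.3 and A.4 give $h\in\mathcal G$ with $|h-f^*|\le\frac{1+\gamma}{1-\gamma}r+\varepsilon$ on $Z$. By (5) with small $t$, some $f\in\mathcal F_c^T$ lies within $\varepsilon$ of $h$ on $Z$. Letting $\varepsilon,\gamma\downarrow0$ and $r\downarrow v$ proves (3). □

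### Proof of Proposition 3.1

Each family in Table 1 contains the empty dataset and is closed under subsets. Coherence therefore requires only extension to a new feature. In (a)–(d), each restriction involves at most two observations, so Axiom B holds with $k=2$. In (a), (c) and (d), the restrictions are linear inequalities in the outcomes, so Axiom M holds.

To check Axiom C, fix $\mathbf y\in K_D(\mathbf x)$ and let $E=D\cup\{(x_i,y_i):i\le n\}$. Move each $x_i$ by less than $\delta$. The *cluster* of a feature $x$ of $E$ consists of $x$ and its moved copies. For small $\delta$, the clusters are disjoint. It suffices to extend $E$ compatibly to all clusters, with outcomes that become arbitrarily close to the original ones as $\delta\to0$.

*(a)* A new feature can be given an outcome strictly between those of its observed neighbors. One observation restricts every other outcome to a half-line, so Axiom 4 holds. An allowable $f$ would give uncountably many disjoint nonempty open intervals $(f(a,0),f(a,1))$, which is impossible.

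*(b)* New features can be given unused rational outcomes, arbitrarily close to any target. This proves extension and Axiom C. Axiom 4 holds since $T(x;\varnothing)=\mathbb Q$. An allowable function would inject $[0,1]$ into $\mathbb Q$.

*(c)* Give $\mathbb N$ the discrete topology and $\mathbb N^{\mathbb N}$ the product topology. A new feature can be given any sufficiently large outcome. Axiom 4 holds since $T(\sigma;\{(1,0)\})=[\sigma(1),\infty)$. For small $\delta$, the integer features $j$ of $E$ do not move, and neither do the corresponding coordinates $\sigma(j)$. Copying outcomes within clusters then proves Axiom C. If $f$ were allowable, choose $\sigma$ with $\sigma(j)\ge f(j)+j$ for all $j$. Then $f(\sigma)\ge j$ for all $j$, which is impossible.

*(d)* At a new feature $u$, choose $s\in(0,1)$ above every $s_i+w_i\sqrt{u-x_i}$ with $x_i<u$, and below every $s_j$ with $x_j>u$. This is possible because $s_i+w_i<1$ and $s_i+w_i\sqrt{x_j-x_i}<s_j$. A sufficiently small $w>0$ then completes the extension.

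For Axiom C, consider a cluster whose original outcome is $(s,w)$. Give its members the outcomes $(s+q\tau,w)$, where $q\in\{-n,\dots,n\}$ is the member's signed rank relative to the original feature. For small $\tau>0$ and $\delta$, these outcomes lie in $\mathcal Y$ and the strict inequalities between clusters persist. The inequalities within a cluster hold once $\sqrt{2\delta}\le\tau$.

*(e)* Extension and Axioms C and M pass from (d) to (e) by completing a dataset and then discarding the coordinates $s$. In both (d) and (e), observing $w=1/2$ at $x=0$ forces $w<1/2$ at $x=1$, so Axiom 4 holds.

An allowable function for (d) would give one for (e), so suppose $w(\cdot)$ is allowable for (e). Summing the restrictions gives
$$\sum_{i<N}w(u_i)\sqrt{u_{i+1}-u_i}<1\quad\text{whenever }u_1<\dots<u_N.$$
By Baire's theorem, for some $\eta>0$ the set $\{w>\eta\}$ is dense in an interval of length $L>0$. For every $N\ge 2$, it then contains $N$ points with consecutive gaps of at least $L/N$. The sum is at least $(N-1)\eta\sqrt{L/N}$, which exceeds one for large $N$. □

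### Proof of Proposition 3.2

Assume (ii), and let $D$ be compatible. We construct an allowable function through $D$. If $\mathcal X$ is countable, add one feature at a time. Otherwise, enumerate the features outside $D$ as $(x_\alpha)_{\alpha<\kappa}$, where $\kappa=|\mathcal X|$.

Suppose all finite subsets of $G_\alpha=D\cup\{(x_\beta,y_\beta):\beta<\alpha\}$ are compatible. The sets $T(x_\alpha;E)$, for finite $E\subseteq G_\alpha$, belong to $\mathcal S$ and number fewer than $\kappa$. They have the finite intersection property by Axiom 3. Choose $y_\alpha$ in their intersection. Axiom A preserves the inductive hypothesis, and so do unions at limit stages. The union of all the $G_\alpha$ is the required graph.

Conversely, suppose (ii) fails. Let $(R_\zeta)_{\zeta<\lambda}$ be a violating family of least cardinality. Then $\lambda$ is infinite and its successor cardinal satisfies $\lambda^+\le|\mathcal X|$. For $\xi<\lambda$, put $S_\xi=\bigcap_{\zeta<\xi}R_\zeta$, with $S_0=\mathcal Y$. These sets belong to $\mathcal S$, decrease, and have empty intersection. Each is nonempty by minimality of $\lambda$.

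Identify $\lambda^+$ with a subset of $\mathcal X$. As in Ulam (1930), fix injections $e_\beta:\beta\to\lambda$ for $\beta<\lambda^+$. Take $e_\lambda$ to be the identity. Declare a dataset compatible if it assigns at most one outcome to each feature and, for any two of its observations $(\alpha,y)$ and $(\beta,y')$ with $\alpha<\beta<\lambda^+$,
$$y\in S_{e_\beta(\alpha)}\quad\text{or}\quad y'\in S_{e_\beta(\alpha)}.$$
The outcomes permitted at a new feature form a finite intersection of sets $S_\xi$, which is again one of these sets. So the theory is coherent and stated in $\mathcal S$. If $y\notin S_\xi$, then $T(\xi;\{(\lambda,y)\})=S_\xi\ne\mathcal Y$, so Axiom 4 holds.

Let $f:\mathcal X\to\mathcal Y$ be any function. The $\lambda$ sets $\{\alpha<\lambda^+:f(\alpha)\notin S_\xi\}$ cover $\lambda^+$, so one of them has cardinality $\lambda^+$. Fix that $\xi$, and choose a member $\beta$ with $\lambda$ predecessors in the set. Since $e_\beta$ is injective and $|\xi|<\lambda$, one such predecessor $\alpha$ has $e_\beta(\alpha)\ge\xi$. Neither $f(\alpha)$ nor $f(\beta)$ lies in $S_{e_\beta(\alpha)}$. Hence no function is allowable, and (i) fails. □

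### Proof of Proposition 3.3

We use two facts from Kechris (1995, Theorems 18.18 and 28.5). First, a Borel subset of the product of a standard Borel space and a Polish space has Borel projection onto the first factor if all its sections are σ-compact. Second, countably many analytic sets with empty intersection are contained in Borel sets with empty intersection.

Fix a compatible $D$. The correspondence $K=K_D$ has closed values and a Borel graph, and Lemma A.1 applies since it does not use Axiom C. Repeat the proof of Lemma A.2 with $Z=\mathcal X$, a bounded Borel $g$, and a constant $r$.

By the first fact, the set of $(x,\mathbf z)$ for which some $c\in K_{g,r}(x,\mathbf z)$ has $|c_1-t_l|<\eta$ is Borel. So each $\mathcal X\setminus U_l$ is analytic. The sets $U_l$ cover $\mathcal X$ as before. By the second fact, there is a Borel partition of $\mathcal X$ into sets $V_l\subseteq U_l$. Using their indicators as the $\phi_l$ gives the conclusion of Lemma A.2 with a bounded Borel $g'$.

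Since $\mathcal Y$ is bounded, $(0,r)$ is feasible for large $r$. Iterating as in Lemma A.3 gives a Borel $h$ with $h(\mathbf x)\in\overline{K(\mathbf x)}=K(\mathbf x)$ for every list. Thus $h$ is allowable and its graph contains $D$. □

## B Axiomatization for the Examples

We use the dataset $E$ and the clusters defined in the proof of Proposition 3.1.

**Valuations of lotteries** A new feature that is indifferent to an observed one receives the same outcome. Any other new feature receives an outcome strictly above those of all worse observed features and strictly below those of all better ones, which is possible by transitivity. So the theory is coherent. Its restrictions are pairwise and linear, which gives Axioms B and M.

For Axiom C, let $b$ copy each outcome of $E$ throughout its cluster. Since $\succsim$ is closed, for small $\delta$ any relation $u\succsim u'$ between cluster members implies the same relation between their original features. Hence $b$ is weakly monotone. Let $c$ be any compatible extension of $E$ to the clusters. For $t\in(0,1]$, the assignment $(1-t)b+tc$ is compatible and agrees with $E$. It tends to $b$ as $t\to0$. ▲

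**Play in normal-form games** Coherence and Axiom M follow because $\Phi$ has nonempty convex values. An incompatible dataset either assigns two outcomes to one feature, or contains at most $d$ observations from one game that cannot be completed. This gives Axiom B.

For Axiom C, complete the observations of $E$ in each game $\omega$ to a point $c(\omega)\in\Phi(\omega)$, and keep this point at $\omega$. At each nearby game $\omega'\neq\omega$, lower hemicontinuity supplies a point of $\Phi(\omega')$ close to $c(\omega)$. The coordinates of these points give the required outcomes. ▲
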